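# RANDOM COEFFICIENT REGRESSION WITH UNOBSERVED REGRESSORS

Claude

*Autonomous unpublished manuscript*

In the random coefficient regression $Y=A+XB$, suppose that only the response is recorded and that the distribution of $X$ is known. We ask whether the joint distribution of $(A,B)$ can still be estimated when it is arbitrary on a fixed box with positive slopes. If the $q$ columns of $X$ are independent and spherically stable with indices $\alpha_1,\dots,\alpha_q$, it is identifiable exactly when $1,\alpha_1,\dots,\alpha_q$ are linearly independent over the rationals. One Diophantine function of the indices bounds the minimax Wasserstein risk above and below. For almost all indices the rate is $(\log n)^{-1/(q+1)}$, and a minimum distance estimator attains it. For a scalar response, no regressor distribution permits a rate faster than $(\log n)^{-2/(q+2)}$. An explicit one, depending on the box, attains this bound up to a factor $(\log\log n)^{1/(q+2)}$.

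*AMS 2020 subject classifications.* Primary 62G05; secondary 62C20, 62E10, 62J05.

*Key words and phrases.* Affine mixture, identifiability, minimum distance, stable distribution, Diophantine approximation, minimax rate.

## 1. Introduction

Beran and Millar (1994) studied the model

$$Y_i=A_i+X_iB_i,\qquad 1\le i\le n, \tag{1.1}$$

with $A_i\in\mathbb R^p$, $B_i\in\mathbb R^q$ and $X_i$ a $p\times q$ matrix. The observations are iid, and the regressor is independent of the coefficients. Under a compact support assumption and a condition on the support of $X_i$, they estimated the distribution $F$ of $(A_i,B_i)$ consistently from the pairs $(Y_i,X_i)$. Rates for that problem appear in Holzmann and Meister (2020), Gaillac and Gautier (2022) and Lim, Ye and Han (2025).

Among the special cases of (1.1), Beran and Millar list the *affine mixture model*, in which the $X_i$ are missing and only their distribution $F_X$ is known. Their consistency theorem does not cover it, because their estimator uses the $X_i$. This paper asks whether the regressors need to be observed at all, and how much accuracy can survive their loss.

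The outlook seems poor. When $p=1$, a distribution on $\mathbb R^{q+1}$ must be recovered from a distribution on the line. For $p=q=1$, this means recovering an arbitrary joint mixing distribution of location and scale. The positive results in the literature known to us restrict the mixing:

- Teicher (1961) mixes over one parameter.
- Holzmann, Munk and Gneiting (2006) treat finite mixtures, including mixtures of symmetric stable laws.
- Bariletto, Le, Rinaldo and Ho (2026) obtain rates when the components share one scale.
- The preprint arXiv:2612.10568 treats logistic kernels with finitely many scales, where identifiability depends on whether two shape parameters differ by an integer.

For normal kernels, Nguyen and Nguyen (2026) show that identifiability requires a topologically thin parameter set. Le, Bariletto, Rinaldo and Ho (2026) trace such failures to differential equations satisfied by the kernel in its parameters.

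We let $F$ be arbitrary on a box with positive slopes, and obtain three answers.

(a) For independent spherically stable columns of $X$, identifiability is decided by the arithmetic of the indices. With $p=q=1$, index $\sqrt2$ gives the minimax Wasserstein rate $(\log n)^{-1/2}$, while index $3/2$ admits no consistent estimator.

(b) For $p=1$, the best power of $\log n$ attainable by any regressor distribution is $2/(q+2)$. Stable regressors therefore are not the most informative ones.

(c) For $p=q=1$, the Weibull, Fréchet, exponential power and Burr families also identify $F$ exactly when their shape exponent is irrational. The lognormal family has a threshold in the range of the slope.

Two ideas are borrowed. Our coefficient estimates for sums of powers, with their products of small divisors, adapt the argument of Coman and Poletsky (2010) for polynomials on the curve $(e^z,e^{\alpha z})$. The passage from moments to Wasserstein distance is familiar from Kong and Valiant (2017) and Wu and Yang (2020).

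Sections 2, 3 and 4 treat (a), (b) and (c). All proofs are in Section 5.

## 2. Stable regressors

### 2.1. Definitions

Fix $a_0>0$ and $0<b_0<b_1$, and put

$$K=[-a_0,a_0]^p\times[b_0,b_1]^q .$$

Some restriction on the slopes is needed, since a symmetric regressor hides their signs. We use the following notation:

- $\mathbf F_K$ is the set of all distributions on $K$.
- $P(F)$ is the distribution of $Y_i$ when $(A_i,B_i)$ has distribution $F$.
- $\widehat P_n$ is the empirical distribution of $Y_1,\dots,Y_n$.
- $W$ is the Wasserstein distance of order one, and $\|\cdot\|_V$ is the variation norm.

We say that $F_X$ *identifies* $F$ if $P$ is one-to-one on $\mathbf F_K$. The minimax risk is

$$r_n(F_X)=\inf_{\widetilde F_n}\ \sup_{F\in\mathbf F_K}E\,W(\widetilde F_n,F),$$

where $\widetilde F_n$ ranges over estimators based on $Y_1,\dots,Y_n$.

Let $\mathbf C(n)$ consist of the averages of $n$ point masses in $K$. Following Beran and Millar's discrete construction, let $\widehat F_n$ be any measurable choice in $\mathbf C(n)$ such that

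$$d[P(\widehat F_n),\widehat P_n]\le\inf_{G\in\mathbf C(n)}d[P(G),\widehat P_n]+n^{-1/2}. \tag{2.1}$$

In this section $d$ is the $L_2(Q)$ distance between characteristic functions. Here $Q$ is a probability on $\mathbb R^p$ whose density is bounded away from zero on the unit ball.

### 2.2. Identifiability and rates

Suppose that the columns of $X_i$ are independent and that the $k$th has characteristic function $\exp(-|t|^{\alpha_k})$, where $0<\alpha_k\le2$. With $s_k=b_k^{\alpha_k}$, the characteristic function of $P(F)$ is

$$\phi_F(t)=\int\exp\Big(i\langle t,a\rangle-\sum_{k=1}^q s_k|t|^{\alpha_k}\Big)\,dF. \tag{2.2}$$

In the expansion of (2.2) at the origin, each mixed moment of $(a,s)$ multiplies a power $|t|^{j+\langle k,\alpha\rangle}$. What matters is how close these exponents come to one another. Let $\delta(k)$ be the distance from $\langle k,\alpha\rangle$ to the nearest integer. For integers $N\ge1$, define

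$$D(N)=N^{q+1}+\sum_{k\in\mathbb Z^q,\ 0<|k|_\infty\le N}\log\frac1{\delta(k)}\ \in[1,\infty],$$

and put

$$N_\alpha(L)=\min\{N\ge1:D(N)>L\}.$$

Fix $\alpha_*\in(0,1]$ with $\alpha_*\le\min_k\alpha_k$. The positive constants $c,C$ in this section depend only on $p,q,K,Q$ and $\alpha_*$. The first proposition is a quantitative form of strong identifiability, together with its converse.

**PROPOSITION 2.1** (Modulus of continuity). *Let $N\ge1$.*

(a) *If $D(N)<\infty$ and $F,G\in\mathbf F_K$ satisfy $d[P(F),P(G)]\le e^{-CD(N)}$, then $W(F,G)\le C/N$.*

(b) *There exist $F,G\in\mathbf F_K$ with $W(F,G)\ge c/N$ and $\|P(F)-P(G)\|_V\le Ce^{-cD(N)}$. The last bound is zero if $D(N)=\infty$.*

**PROPOSITION 2.2** (Identifiability). *The stable regressors identify $F$ if and only if $1,\alpha_1,\dots,\alpha_q$ are linearly independent over the rationals.*

**PROPOSITION 2.3** (Minimax risk). *For every index vector and every $n\ge2$,*

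$$\frac{c}{N_\alpha(C\log n)}\le r_n(F_X)\le\sup_{F\in\mathbf F_K}E\,W(\widehat F_n,F)\le\frac{C}{N_\alpha(c\log n)} .$$

The estimator needs no tuning to the arithmetic of $\alpha$. Three examples show the range of behavior.

**EXAMPLE 1.** Suppose that $\delta(k)\ge\exp(-C_\alpha|k|_\infty)$ for all $k\ne0$ and some finite $C_\alpha$. By the Borel–Cantelli lemma, this holds for almost every $\alpha$. By Liouville's inequality, it holds for algebraic indices that satisfy the condition of Proposition 2.2. Then $D(N)\asymp N^{q+1}$, so that for every $p$,

$$r_n(F_X)\asymp(\log n)^{-1/(q+1)},$$

with constants that now depend on $\alpha$.

**EXAMPLE 2.** Let $q=1$ and let $\alpha$ be rational with denominator $m$ in lowest terms. Then $D(N)$ is finite exactly when $N<m$. By Proposition 2.1, the largest distance between two distributions with the same response law lies between $c/m$ and $C/m$. Thus identifiability fails by an amount that shrinks as the denominator grows.

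**EXAMPLE 3.** Let $q=1$ and let $m_1<m_2<\cdots$ be the continued fraction denominators of an irrational $\alpha\in(1,2)$. Since $\delta(m_j)<1/m_{j+1}$, Proposition 2.3 gives $r_n\ge c/m_j$ whenever $n^C\le m_{j+1}$. Given any positive sequence $\varepsilon_n\to0$, one can therefore choose $\alpha$ so that $F$ is identified but $\limsup r_n/\varepsilon_n=\infty$.

## 3. The most informative regressors

In this section $p=1$, so $X_i$ is a row vector whose components may be dependent. The constants depend only on $q$ and $K$. The first result needs no assumption on $F_X$.

**PROPOSITION 3.1** (Universal lower bound). *For every distribution $F_X$ on $\mathbb R^q$ and every $n\ge2$,*

$$r_n(F_X)\ge c\,(\log n)^{-2/(q+2)} .$$

A rough count explains the exponent. Put $L=\log n$. Resolution $1/N$ requires about $N^{q+1}$ linear measurements of $F$. Each dyadic range of $|X|$ supplies at most about $L$ of them. Moments of $A$ of order $N$ are invisible beyond the first $L/N$ ranges. Hence $N^{q+1}$ cannot much exceed $L^2/N$.

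A stable law repeats the same expansion on every range. To do better, we change the exponents from one range to the next. For $l\ge1$, put $N=2^l$ and define

$$\Gamma_l=\{\omega\in\mathbb R^q:\ \omega_k=i_kN^{-k}/4,\ \ i_k\in\{1,\dots,N\}\},\qquad J_l=\big\lceil(lN^q)^{1/2}\big\rceil .$$

Split $\Gamma_l$ into $J_l$ nonempty groups of nearly equal size, so that each has at most $2J_l/l$ members. List the groups of $\Gamma_1$, then those of $\Gamma_2$, and so on, as $\Omega_1,\Omega_2,\dots$.

Given $\Lambda>1$, let $F_X^\Lambda$ be the following distribution. Choose $u\ge1$ with probability $2^{-u}$, and choose $\omega$ uniformly from $\Omega_u$. Then draw $X$ from the density proportional to $\prod_kx_k^{\omega_k-1}$ on the shell

$$\{x\in(0,\infty)^q:\ \Lambda^u<x_1+\dots+x_q\le\Lambda^{u+1}\}.$$

**PROPOSITION 3.2** (Attainment). *There is a $\Lambda=\Lambda(q,K)$ with the following property. If $F_X=F_X^\Lambda$ and $d$ in (2.1) is the Kolmogorov distance, then for $n\ge3$,*

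$$\sup_{F\in\mathbf F_K}E\,W(\widehat F_n,F)\le C\,(\log\log n)^{1/(q+2)}(\log n)^{-2/(q+2)} .$$

**REMARK.** One regressor distribution serves for all $n$. Propositions 3.1 and 3.2 determine the optimal power of $\log n$. We do not know whether the factor in $\log\log n$ is necessary, and we have not treated the corresponding optimization for $p\ge2$.

## 4. Other families of regressors

Now let $p=q=1$. The next proposition shows that the upper tail of $F_X$ alone can secure identifiability.

**PROPOSITION 4.1** (Tail criterion). *Suppose that on some half-line $(x_0,\infty)$, with $x_0>0$, the distribution $F_X$ has a density given by an absolutely convergent series $\sum_{k\ge0}c_kx^{\kappa+k\gamma}$. Suppose also that $\gamma$ is irrational and that $\sum_{k\ge1,\,c_k\ne0}1/k=\infty$. Then $F_X$ identifies $F$.*

For the converse direction we use an instance of the obstruction studied by Le, Bariletto, Rinaldo and Ho (2026).

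**PROPOSITION 4.2.** *If $F_X$, regarded as a Schwartz distribution, is annihilated by a nonzero linear differential operator with real polynomial coefficients, then it does not identify $F$.*

**EXAMPLE 4.** Consider probability densities proportional to

$$x^\kappa e^{-x^\gamma}\quad(x>0),\qquad e^{-|x|^\gamma},\qquad x^\kappa(1+x^\gamma)^{-\rho}\quad(x>0,\ \rho>0).$$

They include the Weibull, Fréchet, exponential power, log-logistic and Burr families. For irrational $\gamma$, Proposition 4.1 applies, using the exponential or the binomial series.

For rational $\gamma$, the density and its derivatives off the origin span a finite-dimensional space over the rational functions. The density therefore satisfies an equation with polynomial coefficients off the origin. Multiplying that equation by a power of $x$ removes any term supported at the origin, so Proposition 4.2 applies. Thus each of these laws identifies $F$ exactly when $\gamma$ is irrational.

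In the preceding cases the answer is the same for every box $K$. For lognormal regressors it is not.

**PROPOSITION 4.3** (Lognormal threshold). *Let $\log X$ be $N(0,\sigma^2)$. Then $F_X$ identifies $F$ if $b_1/b_0<e^{\sigma^2}$, and does not if $b_1/b_0>e^{\sigma^2}$.*

We leave open the case of equality, and the rates for the families in this section.

## 5. Proofs

Constants may change from line to line. We extend $P$ linearly to signed measures. If $\nu\ne0$ and $P(\nu)=0$, then $\nu$ has total mass zero, and its normalized positive and negative parts are distinct distributions with the same response law. So identifiability is equivalent to injectivity of $P$ on signed measures.

**LEMMA 5.1.** *Let $\lambda_1,\dots,\lambda_H$ be distinct points of $[0,1/\eta]$ and let $f(r)=\sum_i\gamma_ir^{\lambda_i}$. Then*

$$|\gamma_i|\le\max_{0\le m<H}|f(e^{-m\eta})|\ \prod_{j\ne i}\frac{2e}{\eta|\lambda_i-\lambda_j|}.$$

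**PROOF.** Put $z_j=e^{-\eta\lambda_j}$ and write $\prod_{j\ne i}(z-z_j)/(z_i-z_j)=\sum_m\ell_mz^m$. Then $\gamma_i=\sum_m\ell_mf(e^{-m\eta})$. Moreover, $\sum_m|\ell_m|\le\prod_{j\ne i}2/|z_i-z_j|$ and $|z_i-z_j|\ge\eta|\lambda_i-\lambda_j|/e$. □

**LEMMA 5.2.** *Let $F,G$ be distributions on a fixed compact subset of $\mathbb R^{p+q}$, and let $\widehat\nu$ be the Fourier transform of $\nu=F-G$. For $T\ge1$,*

$$W(F,G)\le C/T+CT^{p+q}\sup_{|\zeta|\le T}|\widehat\nu(\zeta)| .$$

**PROOF.** After subtracting a constant and applying a fixed cutoff, a 1-Lipschitz test function has Lipschitz constant and $L_1$ norm at most $C$. Convolve it with $T^{p+q}k(T\cdot)$, where $k$ is a probability density with finite first moment and Fourier transform supported in the unit ball. This changes it uniformly by at most $C/T$. Parseval's formula bounds the integral of the smoothed function against $\nu$. □

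**LEMMA 5.3.** (a) *For either choice of $d$ in (2.1),*

$$\Pr\{d[P(\widehat F_n),P(F)]>n^{-1/4}\}\le4n^{-1/4}.$$

(b) *If $F,G\in\mathbf F_K$ and $\|P(F)-P(G)\|_V\le1/n$, then $r_n(F_X)\ge W(F,G)/4$.*

**PROOF.** We have $E\,d[\widehat P_n,P(F)]\le n^{-1/2}$. For the $L_2(Q)$ distance this is a variance calculation. For the Kolmogorov distance it follows from Massart's (1990) bound $\Pr\{d[\widehat P_n,P(F)]>t\}\le2e^{-2nt^2}$.

The conditional expectation of $\widehat P_n$ given the coefficients is $P(F_n)$, where $F_n\in\mathbf C(n)$ is their empirical distribution. By Jensen's inequality, some $G\in\mathbf C(n)$ therefore has $d[P(G),P(F)]\le n^{-1/2}$. Now (2.1) gives $E\,d[P(\widehat F_n),P(F)]\le4n^{-1/2}$, and (a) follows from Markov's inequality.

Part (b) is Le Cam's two-point bound, since the two laws of the sample have common mass at least $1/2$. □

**PROOF OF PROPOSITION 2.1(a).** We work in the coordinates $(a,s)$ of (2.2), which changes $W$ by at most a constant factor. We may assume that $N$ is large. Put $\nu=F-G$ and $g=\phi_F-\phi_G$.

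On the unit ball, $g$ is Hölder continuous with exponent $\alpha_*$ and constant $C$. It follows that $\sup_{|t|\le1}|g(t)|\le C\,d[P(F),P(G)]^c$. Given any $C_1$, we can thus choose the constant in the hypothesis so that

$$|g(t)|\le\varepsilon:=e^{-C_1D(N)},\qquad|t|\le1 .$$

For a unit vector $\theta$ and $0\le r\le1$,

$$g(r\theta)=\sum_{j,k}\gamma_{jk}\,r^{j+\langle k,\alpha\rangle},\qquad\gamma_{jk}=\frac{i^j(-1)^{|k|_1}}{j!\,k!}\int\langle\theta,a\rangle^js^k\,d\nu .$$

Here $j\ge0$, $k$ is a multi-index, and $\sum|\gamma_{jk}|\le C$.

Put $M=\alpha_*N$ and $\rho=\varepsilon^{1/M}$. The exponents $\lambda=j+\langle k,\alpha\rangle$ that do not exceed $M$ have $j\le N$ and $|k|_\infty\le N$. They are distinct because $D(N)<\infty$. The remaining terms of $g(\rho r\theta)$ sum to at most $C\rho^M=C\varepsilon$. Lemma 5.1, with $\eta=1/N$, gives

$$|\gamma_{jk}|\rho^\lambda\le C\varepsilon\prod_{\lambda'\ne\lambda,\ \lambda'\le M}\frac{2eN}{|\lambda-\lambda'|}. \tag{5.1}$$

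Group the exponents $\lambda'=j'+\langle k',\alpha\rangle$ according to $k'$. If $k'\ne k$, the nearest member of the group is at distance at least $\delta(k-k')$ from $\lambda$, and the $m$th of the others is at distance at least $m/2$. The group thus contributes at most

$$\frac{2eN}{\delta(k-k')}\prod_{m=1}^N\frac{4eN}m\le\frac{C^N}{\delta(k-k')} .$$

The group $k'=k$ contributes at most $C^N$. There are at most $(N+1)^q$ groups, so the product in (5.1) is at most $e^{CD(N)}$.

If $j+|k|_1\le M/4$, then $\lambda\le M/2$. Hence $|\gamma_{jk}|\le Ce^{CD(N)}\varepsilon^{1/2}$ for these indices, uniformly in $\theta$.

Now expand $\widehat\nu(\zeta)$ in its Taylor series, taking $\theta$ along the first $p$ coordinates of $\zeta$. The term indexed by $(j,k)$ has modulus at most $|\gamma_{jk}||\zeta|^{j+|k|_1}$. The terms of total degree $m$ also sum to at most $2(C|\zeta|)^m/m!$. Use the first bound for $m\le M/4$ and the second for larger $m$. For a sufficiently small $c'>0$,

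$$\sup_{|\zeta|\le c'N}|\widehat\nu(\zeta)|\le N^{CN}e^{CD(N)}\varepsilon^{1/2}+Ce^{-cN}.$$

Since $D(N)\ge N^2$, the first term is at most $e^{-N}$ when $C_1$ is large. Lemma 5.2 finishes the proof. □

**PROOF OF PROPOSITION 2.1(b).** *Step 1: a polynomial that is small along a curve.* We construct a real polynomial $\Pi(z,w_1,\dots,w_q)$ of degree at most $20qN$, with no constant term and with largest coefficient of modulus one, such that

$$|\Pi(r,r^{\alpha_1},\dots,r^{\alpha_q})|\le e^{-D(N)}\max(1,r)^{34qN},\qquad r>0. \tag{5.2}$$

Consider the nodes $\lambda=j+\langle k,\alpha\rangle$ with integer $j,k$ satisfying $|j|\le2qN$ and $|k|_\infty\le N$. They lie in $[-4qN,4qN]$. To each pair $(j,k)$ attach the monomial $z^{16qN+j}\prod_iw_i^{N+k_i}$.

If two nodes coincide, as happens when $D(N)=\infty$, let $\Pi$ be the difference of their monomials. The left side of (5.2) is then zero.

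Otherwise there are $H+1$ distinct nodes, with $H\ge N^{q+1}$. Put $N'=12qN$. By the mean value theorem for divided differences,

$$\sum_\lambda r^\lambda\prod_{\lambda'\ne\lambda}\frac{N'}{\lambda-\lambda'}=\frac{(N'\log r)^H}{H!}\,r^{\lambda^*}$$

for some $|\lambda^*|\le4qN$. The right side has modulus at most $\max(r,1/r)^{16qN}$. Give each monomial the coefficient that its node has on the left. The resulting polynomial satisfies (5.2) without the factor $e^{-D(N)}$.

In the coefficient belonging to $\lambda=0$, every factor has modulus at least $e$. For each $k\ne0$, one factor has modulus $N'/\delta(k)$. This coefficient therefore has modulus at least $e^{D(N)}$. Dividing by the largest coefficient gives $\Pi$.

*Step 2: a signed density.* Choose a cube of side $2\pi/\tau\asymp1$ and center $z^0$ inside the image of $K$ in the coordinates $z=(a,s)$. Put $M=21qN$. Define

$$\chi(z)=\prod_{i=1}^{p+q}\cos^{2M}\big(\tau(z_i-z_i^0)/2\big)$$

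on the cube and $\chi=0$ elsewhere. Then $\chi$ has $2M-1\ge40qN$ continuous derivatives. Let

$$h=\Pi(-\nabla_a^2,\partial_{s_1}^2,\dots,\partial_{s_q}^2)\chi .$$

Because $\Pi$ has no constant term, $\int h=0$.

On the cube, $\chi$ and $h$ are trigonometric polynomials of degree $M$ in each variable. Each Fourier coefficient of $\chi$ in this range has modulus at least $4^{-M(p+q)}$. The coefficient of $h$ at frequency $(\xi,\eta)$ is that of $\chi$ multiplied by $\Pi(|\xi|^2,-\eta_1^2,\dots,-\eta_q^2)$.

With $\xi=(\xi_1,0,\dots,0)$, this multiplier is a polynomial of degree at most $2M$ in each variable, and it has a coefficient of modulus one. By Lagrange interpolation, its modulus is at least $(CM)^{-CM}$ somewhere on the grid $\tau\{-M,\dots,M\}^{q+1}$. Therefore

$$\|h\|_1\ge(CN)^{-CN}. \tag{5.3}$$

Let $F$ and $G$ be the positive and negative parts of $2h/\|h\|_1$.

*Step 3: $F$ and $G$ are far apart.* Convolve $\operatorname{sign}h$, periodically on the cube, with the product de la Vallée Poussin kernel that reproduces degree $M$. The result $\psi$ is a trigonometric polynomial of degree $O(M)$, bounded by $3^{p+q}$, and $\int\psi h=\|h\|_1$. By Bernstein's inequality, $\psi$ is $CM$-Lipschitz. Thus $W(F,G)\ge c/N$.

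*Step 4: their response laws are close.* Integrate by parts in (2.2). By (5.2) with $r=|t|^2$, and by (5.3),

$$|\phi_F(t)-\phi_G(t)|\le(CN)^{CN}e^{-D(N)}\max(1,|t|)^{68qN}e^{-c|t|^{\alpha_1}} .$$

If $D(N)=\infty$, we are done. Otherwise, Fourier inversion shows that the two response densities differ uniformly by at most

$$(CN)^{CN}e^{-D(N)}\le Ce^{-D(N)/2}.$$

Both laws give mass at most $C\rho^{-\alpha_*}$ to $\{|y|>\rho\}$ for $\rho\ge1$, by the usual truncation inequality for characteristic functions. Hence

$$\|P(F)-P(G)\|_V\le C\rho^pe^{-D(N)/2}+C\rho^{-\alpha_*}.$$

Take $\rho=e^{D(N)/(4p)}$. □

**PROOF OF PROPOSITIONS 2.2 AND 2.3.** Rational independence is equivalent to finiteness of $D(N)$ for all $N$. Proposition 2.2 thus follows from the two parts of Proposition 2.1.

For the lower bound in Proposition 2.3, apply Proposition 2.1(b) with $N=N_\alpha(C\log n)$ and $C$ large, and then Lemma 5.3(b).

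For the upper bound, put $N=N_\alpha(c\log n)-1$ with $c$ small. The case $N=0$ is trivial. Otherwise $D(N)\le c\log n$, so Proposition 2.1(a) and Lemma 5.3(a) bound the risk by $C/N+Cn^{-1/4}$. The second term is absorbed because $N^2\le c\log n$. □

**PROOF OF PROPOSITION 3.1.** Let $L$ be a large integer. We first need a smoothing kernel that is both narrow and very regular.

Fix a small $c_0>0$. Convolving an indicator with $L+1$ uniform densities of width of order $c_0/L$ gives a function $0\le\chi\le1$ that is supported in $[-c_0,c_0]$, equals one on $[-c_0/3,c_0/3]$, and satisfies $|\chi^{(m)}|\le(CL)^m$ for $m\le L$. Let $\kappa_1$ be the probability density proportional to $\chi(z)(\sin Lz/Lz)^4$. Leibniz's rule and Bernstein's inequality in $L_1$ give

$$\int|z|\kappa_1(z)\,dz\le C/L,\qquad\|\kappa_1^{(m)}\|_1\le(CL)^m,\quad m\le L .$$

Let $\kappa$ be the product of $q+1$ copies of $\kappa_1$, and let $\kappa_x$ be the density of $a+xb$ under $\kappa$. Write $|x|_*=\max(1,|x|_\infty)$. Since $\kappa_x$ is a convolution, one of whose factors is $\kappa_1$ dilated by $|x|_*$,

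$$\|\kappa_x^{(m)}\|_1\le(CL/|x|_*)^m,\qquad m\le L. \tag{5.4}$$

Let $N$ be the least even integer exceeding $C_0L^{2/(q+2)}$. Take a regular grid of $N^{q+1}$ points filling the middle half of $K$. For a signed measure $\nu_0$ on this grid, put

$$g_x(y)=\int\kappa_x(y-a-xb)\,d\nu_0(a,b).$$

Then $P(\nu_0*\kappa)$ has density $\int g_x\,dF_X(x)$.

Let $g_{(u)}$ be the part of this integral over $2^u\le|x|_*<2^{u+1}$, and let $\pi_u$ be the $F_X$-probability of that range. The function $g_{(u)}$ is supported in an interval of length $C2^u$ that does not depend on $\nu_0$. Let $\widehat g_{(u)}(m)$, $m\in\mathbb Z$, be its integrals against the Fourier exponentials of that interval.

Put $U=\lceil2L/N+\log_2(C_1L)\rceil$, where $C_1$ is a large integer. We impose two sets of homogeneous linear conditions on $\nu_0$:

(i) $\sum_aa^j\nu_0(\{(a,b)\})=0$ for each grid value $b$ and each $0\le j<N/2$.

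(ii) $\widehat g_{(u)}(m)=0$ for $|m|\le C_1L$ and $0\le u<U$.

The number of real conditions is

$$N^{q+1}/2+U(2C_1L+1)\le N^{q+1}/2+C(L^2/N+L\log L).$$

This is less than $N^{q+1}$ when $C_0$ and then $L$ are large. So a nonzero solution exists. It has total mass zero by (i), and we normalize it so that $\|\nu_0\|_V=2$.

For $|x|_*\ge2^U$, Taylor's formula in $a$, together with (i) and (5.4), gives

$$\|g_x\|_1\le2(CL/2^U)^{N/2}\le2\cdot2^{-L}.$$

For $u<U$, integrating by parts $L$ times gives $|\widehat g_{(u)}(m)|\le2\pi_u(CL/|m|)^L$. By (ii),

$$\|g_{(u)}\|_1\le\sum_{|m|>C_1L}|\widehat g_{(u)}(m)|\le C\pi_u2^{-L}.$$

Thus $F=\nu_0^+*\kappa$ and $G=\nu_0^-*\kappa$ belong to $\mathbf F_K$ and satisfy $\|P(F)-P(G)\|_V\le C2^{-L}$.

The measures $\nu_0^\pm$ occupy disjoint sets of grid points. Hence $W(F,G)\ge c/N-C/L\ge c'/N$. Take $L$ to be a large multiple of $\log n$ and apply Lemma 5.3(b). □

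**PROOF OF PROPOSITION 3.2.** Let $N=2^l$ be large, let $\nu=F-G$, and let $\varepsilon$ be the Kolmogorov distance between $P(F)$ and $P(G)$. We show that

$$\varepsilon\le e^{-C_2NJ_l}\quad\text{implies}\quad W(F,G)\le C/N. \tag{5.5}$$

Since $NJ_l\asymp N^{(q+2)/2}(\log N)^{1/2}$, the proposition follows from (5.5) and Lemma 5.3(a) on taking the largest $l$ with $C_2NJ_l\le\frac14\log n$.

*Step 1: the response law on one shell.* Write $\bar\omega=\sum_k\omega_k$. For $\omega\in\Gamma_l$, the numbers $\bar\omega$ are distinct multiples of $N^{-q}/4$ lying in $[1/(4N),1/2]$. If $\Omega_u$ is a group from $\Gamma_l$, then $cJ_l\le u\le CJ_l$, because $J_l$ grows geometrically. Fix such a $u$.

Put $y_u=(a_0+b_1)\Lambda^u$. Take $\Lambda\ge e$ so large that $b_0\Lambda\ge e(a_0+b_1)+a_0$. For $y\in[y_u,ey_u]$ and $(a,b)\in K$, the simplex

$$\{x\in(0,\infty)^q:\ a+xb\le y\}$$

contains all shells below the $u$th and misses all shells above it. By scaling, the integral of $\prod_kx_k^{\omega_k-1}$ over this simplex is a constant times $(y-a)^{\bar\omega}b^{-\omega}$, where $b^{-\omega}=\prod_kb_k^{-\omega_k}$. Terms that do not involve $(a,b)$ integrate to zero against $\nu$. Therefore

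$$P(\nu)((-\infty,y])=\sum_{\omega\in\Omega_u}c_\omega\int(y-a)^{\bar\omega}b^{-\omega}\,d\nu,\qquad c_\omega=\frac{2^{-u}}{|\Omega_u|\,\Lambda^{u\bar\omega}(\Lambda^{\bar\omega}-1)} . \tag{5.6}$$

*Step 2: separating the powers.* In this step the constants do not depend on $\Lambda$. Put $\mu_{j\omega}=\int a^jb^{-\omega}\,d\nu$ and $y=y_u/r$, with $1/e\le r\le1$. Multiplied by $r$, the right side of (5.6) becomes

$$\sum_{\omega\in\Omega_u}\sum_{j\ge0}c_\omega y_u^{\bar\omega-j}(-1)^j\binom{\bar\omega}{j}\mu_{j\omega}\,r^{j+1-\bar\omega}.$$

We have $\sum_\omega c_\omega y_u^{\bar\omega}\le CN$, $a_0/y_u\le\Lambda^{-u}$ and $|\binom{\bar\omega}j|\le1$. So the terms with $j>2N$ sum to at most $CN\Lambda^{-2Nu}$.

The other $H=|\Omega_u|(2N+1)$ terms have exponents in $[0,H]$, separated by at least $N^{-q}/4$. Apply Lemma 5.1 with $\eta=1/H$, so that only values $r\in[1/e,1]$ are used. Because $|\Omega_u|\le2J_l/l$, the product in that lemma is at most

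$$(8eHN^q)^H\le e^{CHl}\le e^{CNu}.$$

For $j\le N$ we also have

$$\Big|\binom{\bar\omega}j\Big|\ge cN^{-3},\qquad c_\omega y_u^{\bar\omega}\ge c\,2^{-u}N^{-q}\Lambda^{-1/2},\qquad y_u^j\le C^N\Lambda^{Nu}.$$

Combining these bounds gives

$$|\mu_{j\omega}|\le C^{Nu}\Lambda^{Nu+1/2}\big(\varepsilon+\Lambda^{-2Nu}\big),\qquad j\le N .$$

Fix $\Lambda$ large enough. Then choose $C_2$ so that the hypothesis of (5.5) implies $\varepsilon\le\Lambda^{-2Nu}$ for every group from $\Gamma_l$. Since $J_l\ge N^{1/2}$, we obtain

$$|\mu_{j\omega}|\le e^{-Nu}\le e^{-cN^{3/2}},\qquad j\le N,\quad\omega\in\Gamma_l. \tag{5.7}$$

*Step 3: interpolation.* Put $v_k=\log b_k$. Interpolate the function $\omega_k\mapsto e^{-\omega_kv_k}$ at the $N$ values that the $k$th coordinate takes on $\Gamma_l$. Evaluate the interpolant at $-i\eta_k$, where $|\eta_k|\le c'N$.

The Lagrange weights are at most $N^{CN}$. By the Hermite–Genocchi formula, the error is at most $[C(|\eta_k|+1)/N]^N\le e^{-N}$ for small $c'$. Multiplying over $k$ represents $e^{i\langle\eta,v\rangle}$, with error at most $Ce^{-N}$ on $K$, as a combination of the functions $b^{-\omega}$, $\omega\in\Gamma_l$, with total weight at most $N^{CN}$. By (5.7),

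$$\Big|\int a^je^{i\langle\eta,v\rangle}\,d\nu\Big|\le C(1+a_0)^je^{-N},\qquad j\le N .$$

Expand $e^{i\xi a}$ through degree $N$. After decreasing $c'$, we find that the Fourier transform of $\nu$ in the coordinates $(a,v)$ is at most $Ce^{-N/2}$ on the ball of radius $c'N$. Lemma 5.2 gives (5.5). □

**PROOF OF PROPOSITION 4.1.** Suppose that $P(\nu)=0$, and put $\lambda_k=\kappa+k\gamma$. For all large $y$, the density of $P(\nu)$ is

$$\sum_{k,j\ge0}c_k(-1)^j\binom{\lambda_k}{j}\,y^{\lambda_k-j}\int a^jb^{-\lambda_k-1}\,d\nu=0 .$$

The series converges absolutely, because $\sum_j|\binom\lambda j|t^j\le(1-t)^{-|\lambda|}$ for $0\le t<1$. With $y=e^z$, it defines a holomorphic function on a right half-plane, and this function must vanish identically.

The exponents $\lambda_k-j$ are distinct because $\gamma$ is irrational. Averaging along a vertical line therefore shows that every coefficient is zero.

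At most one $\lambda_k$ is an integer. For every other $k$ with $c_k\ne0$, we obtain $\int a^jb^{-\lambda_k-1}\,d\nu=0$ for all $j$. By Müntz's theorem in the variable $b^{-\gamma}$, these powers of $b$ span a dense subspace of $C[b_0,b_1]$. Hence $\nu=0$. □

**PROOF OF PROPOSITION 4.2.** Let $h$ be smooth with compact support in the interior of $K$, and let $f$ be a Schwartz distribution on $\mathbb R$. Define $h\circ f$ by

$$\langle h\circ f,\psi\rangle=\Big\langle f,\ x\mapsto\iint h(a,b)\psi(a+bx)\,da\,db\Big\rangle .$$

Thus $h\circ F_X=P(h)$. Integration by parts gives

$$h\circ\partial^m(x^jf)=\big[\partial_a^{m-j}\partial_b^j(b^mh)\big]\circ f,\qquad j\le m. \tag{5.8}$$

After composition on the left with a power of $\partial$, the operator annihilating $F_X$ has the form $\sum_{j\le m}c_{jm}\partial^mx^j$. By (5.8), the measure with density

$$\sum_{j\le m}c_{jm}\partial_a^{m-j}\partial_b^j(b^mh)$$

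lies in the kernel of $P$. The operator applied to $h$ here has a nonzero principal symbol, so some $h$ gives a nonzero measure. □

**PROOF OF PROPOSITION 4.3.** Suppose that $P(\nu)=0$. For $y>a_0$, put $v=\log((y-a)/b)$. Vanishing of the density of $P(\nu)$ means that

$$\int b^{-1}e^{-v-v^2/(2\sigma^2)}\,d\nu=0 .$$

The left side is holomorphic in $z=\log y$ on $\operatorname{Re}z>\log a_0$. Replacing $z$ by $z+2\pi im$ replaces $v$ by $v+2\pi im$. Hence

$$\int e^{-2\pi imv/\sigma^2}\,b^{-1}e^{-v-v^2/(2\sigma^2)}\,d\nu=0,\qquad m\in\mathbb Z .$$

If $b_1/b_0<e^{\sigma^2}$ and $y$ is large, then $v$ ranges over an interval of length less than $\sigma^2$. By uniqueness of Fourier coefficients, the image of $b^{-1}\nu$ under $v$ is zero. Consequently $\int((y-a)/b)^kb^{-1}\,d\nu=0$ for every $k\ge0$ and all large $y$. Comparing powers of $y$ shows that $b^{-1}\nu$ annihilates all polynomials in $(a/b,1/b)$. Thus $\nu=0$.

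For the converse, put $\theta=e^{\sigma^2}$. The lognormal density satisfies $xf(x)=\theta^{1/2}f_\theta(x)$, where $f_\theta$ is the density of $\theta X$. Differentiate this identity and apply (5.8) to obtain

$$[\partial_b(bh)]\circ f=\theta^{1/2}\,[b\,\partial_ah]\circ f_\theta .$$

The right side equals $P(\mu)$, where $\mu$ is the image of the measure $\theta^{1/2}b\,\partial_ah\,da\,db$ under $(a,b)\mapsto(a,\theta b)$.

If $b_1/b_0>\theta$, choose $h\ne0$ with small support near a point $(0,b)$ such that $b_0<b<\theta b<b_1$. Then $\mu$ and the measure with density $\partial_b(bh)$ are nonzero, have disjoint supports in $K$, and have the same image under $P$. □
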